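# Two Sign Comparisons Show That MCInfoNCE Identifies the True Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kirchhof, Kasneci and Oh (2023) showed that minimizing the MCInfoNCE loss recovers the von Mises–Fisher posteriors of a generative process, up to an orthogonal map. Their argument goes through a three-variable function of the posteriors, properties of a Bessel normalizing constant, and an extended Mazur–Ulam theorem. We give a short, self-contained proof of the full theorem that needs none of these. After the usual cross-entropy step, it consists of two integrals whose integrands have constant sign. The first compares a latent with an independent copy and identifies the concentration. The second compares a latent with its mirror image and yields the orthogonal map. The only property of the normalizing constant that we use is that $\cosh$ increases on $[0,\infty)$.

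## 1. Introduction

An ambiguous observation does not determine the latent vector behind it. A probabilistic encoder therefore returns a distribution, with a direction for the most plausible latent and a concentration for its certainty. Kirchhof et al. (2023, Theorem 4.4) showed that contrastive data suffice to learn both. In their spherical model, a minimizer of the limiting MCInfoNCE loss has the true concentrations, and it has the true directions up to one orthogonal matrix.

The loss sees the posteriors only through a kernel that measures how likely two observations are to form a positive pair. It is routine to show that an optimal encoder preserves this kernel. The difficulty is to pass from the kernel back to the posteriors, because each kernel value mixes an angle with two concentrations.

We do this without analyzing the kernel as a function of these three quantities. Write each posterior as one vector, its concentration times its direction. We show that the kernel determines the length of such a vector, and that it detects whether the vector lies on a given mirror. If a predicted vector is wrong, a reflection therefore corrects it without moving any vector that is already right. The theorem follows.

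Our contributions are **(1)** a covariance identity that identifies the concentration, **(2)** a reflection argument that constructs the orthogonal map, and **(3)** a resulting complete proof that treats discrete and continuous observations alike, with no added assumptions.

## 2. Related Works

**Identifiability of Contrastive Learning.** Zimmermann et al. (2021) proved that InfoNCE inverts deterministic generative processes, using the many-negatives limit of Wang and Isola (2020). Kirchhof et al. (2023) extended this to stochastic processes, and theirs is the only earlier proof of the theorem that we know. We keep three of their ideas: the cross-entropy reduction, the evaluation of the inner integral in Formula 5 below, and reading the concentration off the kernel's diagonal. We replace the arguments that lead from the kernel to the parameters.

**Positive-Pair Kernels.** Contrastive losses are known to estimate the density ratio of positive to independent pairs (van den Oord et al., 2018; Johnson et al., 2023). Bergenstråhle et al. (2026) fit posterior overlaps to this ratio and identify general posteriors from larger groups of observations. Gupta et al. (2026) obtain orthogonal maps between point embeddings whose inner-product kernels agree. Here only pairs are observed, and the kernel is nonlinear in the parameters.

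**Comparison and Reflection Arguments.** Our tools are classical. Comparison with an independent copy is the standard proof of Chebyshev's covariance inequality (Hardy et al., 1952). Comparison with a mirror image is the two-point method of spherical rearrangement (Baernstein and Taylor, 1976). Correcting vectors by reflections is the idea behind the Cartan–Dieudonné theorem and Householder's (1958) triangularization. What is new is their use for this theorem. We prove each instance that we need.

## 3. Generative Processes in Natural Parameters

This section restates the model of Kirchhof et al. (2023). Let $\sigma$ be the uniform probability measure on $\mathcal S^{D-1}$. All latent densities are taken with respect to $\sigma$. For $a\in\mathbb R^D$ and $r\ge 0$, put

$$
p_a(z):=\frac{e^{a^\top z}}{Z(\|a\|)},\qquad Z(r):=\int e^{rz_1}\,\sigma(dz)=\int\cosh(rz_1)\,\sigma(dz). \tag{1}
$$

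The last expression shows that $Z$ is strictly increasing. The von Mises–Fisher distribution $\mathrm{vMF}(\mu,\kappa)$ has density $p_{\kappa\mu}$.

A latent $z\sim\sigma$ generates an observation $x\in\mathcal X$ through a conditional distribution $P(dx\mid z)$. We write $P$ for the law of $x$. The posterior is assumed to be $\mathrm{vMF}(\mu(x),\kappa(x))$, with measurable $\mu:\mathcal X\to\mathcal S^{D-1}$ and $\kappa:\mathcal X\to\mathbb R_{>0}$. With $\theta(x):=\kappa(x)\mu(x)$, this says that

$$
\sigma(dz)\,P(dx\mid z)=P(dx)\,p_{\theta(x)}(z)\,\sigma(dz). \tag{2}
$$

Contrastive data depend on a known constant $\tau:=\kappa_{\rm pos}>0$. Draw a reference latent $z\sim\sigma$ and a positive latent $z^+\sim p_{\tau z}$. Independently of these, draw i.i.d. negative latents $z_1^-,z_2^-,\ldots\sim\sigma$. Each latent then generates its own observation independently, which gives $x,x^+,x_1^-,x_2^-,\ldots$

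## 4. Identifiability of Probabilistic Contrastive Learning

This section defines the loss, states three propositions, and combines them into the theorem. All proofs are in Appendix A.

### 4.1. MCInfoNCE and Its Kernel

An encoder predicts $Q(\cdot\mid x)=\mathrm{vMF}(\hat\mu(x),\hat\kappa(x))$. We identify it with the measurable map $\hat\theta:=\hat\kappa\hat\mu$. Given the observations, draw $w,w^+,w_1^-,\ldots$ independently from their predicted posteriors. The MCInfoNCE loss with $M$ negatives is

$$
\mathcal L_M(\hat\theta):=-\mathbb E\log\mathbb E\big[F_M\mid x,x^+,x_1^-,\ldots,x_M^-\big],\qquad
F_M:=\frac{e^{\tau w^\top w^+}}{\frac1M e^{\tau w^\top w^+}+\frac1M\sum_{m=1}^M e^{\tau w^\top w_m^-}}. \tag{3}
$$

We write $\mathcal L_\infty:=\lim_{M\to\infty}\mathcal L_M$. The original theorem assumes that the encoder has a *uniform marginal*, meaning $\int Q(\cdot\mid x)\,P(dx)=\sigma$, and so do we. The true encoder $\theta$ has a uniform marginal by Formula 2.

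The kernel of the loss is

$$
k(a,b):=\iint p_a(w)\,p_{\tau z}(w)\,p_b(z)\,\sigma(dw)\,\sigma(dz). \tag{4}
$$

Up to a constant factor, this is what Kirchhof et al. call expected positivity. It is continuous and symmetric, and $k(Ra,Rb)=k(a,b)$ for every orthogonal $R$. Integrating out $w$ gives

$$
k(a,b)=\int q_a\,p_b\,d\sigma,\qquad q_a(z):=\frac{Z(\|a+\tau z\|)}{Z(\|a\|)\,Z(\tau)}. \tag{5}
$$

Since $Z$ is strictly increasing and $\|a+\tau z\|^2=\|a\|^2+\tau^2+2\tau a^\top z$, all $z,z'\in\mathcal S^{D-1}$ satisfy

$$
\operatorname{sign}\big(q_a(z)-q_a(z')\big)=\operatorname{sign}\big(p_a(z)-p_a(z')\big)=\operatorname{sign}\big(a^\top(z-z')\big), \tag{6}
$$

where $\operatorname{sign}0=0$. Both of our comparisons rest on this observation.

### 4.2. From the Kernel to the Posteriors

We begin with the standard reduction. The excess loss of an encoder is a Kullback–Leibler divergence between two laws of positive pairs.

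**Proposition 4.1** (Optimal encoders preserve the kernel). *If $\hat\theta$ has a uniform marginal, then $\mathcal L_\infty(\hat\theta)$ exists and $\mathcal L_\infty(\hat\theta)\ge\mathcal L_\infty(\theta)$. Equality holds if and only if*

$$
k(\hat\theta(x),\hat\theta(x'))=k(\theta(x),\theta(x'))\quad\text{for }P\otimes P\text{-almost all }(x,x'). \tag{7}
$$

Next, we apply Formula 6 with $z'$ an independent copy of $z$. This shows that the diagonal of the kernel determines the concentration.

**Proposition 4.2** (The kernel detects lengths). *If $\|a\|<\|b\|$, then $k(a,a)<k(b,b)$.*

Taking $z'$ to be the mirror image of $z$ instead gives the second comparison.

**Proposition 4.3** (The kernel detects mirrors). *Let $H=I-2nn^\top$ with $\|n\|=1$. Then $k(a,b)-k(a,Hb)$ has the sign of $(n^\top a)(n^\top b)$.*

By Proposition 4.2, a true vector and its prediction have the same length, so if they differ, a reflection exchanges them. By Proposition 4.3, this reflection fixes every vector that was already matched. An orthogonal map that matches as many dimensions as possible must therefore match everything.

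**Theorem 4.4** (Minimizers have the true posteriors; Kirchhof et al., 2023). *Consider the generative process of Section 3 and an encoder $\hat\theta=\hat\kappa\hat\mu$ with a uniform marginal. Suppose that it minimizes $\mathcal L_\infty$, or merely that $\mathcal L_\infty(\hat\theta)\le\mathcal L_\infty(\theta)$. Then there is an orthogonal matrix $R$ such that*

$$
\hat\mu(x)=R\mu(x)\quad\text{and}\quad\hat\kappa(x)=\kappa(x) \tag{8}
$$

*for $P$-almost all $x$, and in particular for every $x$ of positive probability. If $P$ is a Borel measure on a topological space, Formula 8 also holds at every point of its support where $\theta$ and $\hat\theta$ are continuous.*

The minimum may be taken over all encoders or only over those with a uniform marginal, since $\theta$ belongs to both classes.

## 5. Discussion

**Strength of the Statement.** The original conclusion is phrased for all $x$ with $P(x)>0$. For probability masses, this is contained in Theorem 4.4. For densities, it must be read almost everywhere or with continuity, because changing an encoder on a null set does not change its loss. Theorem 4.4 covers both readings. Nothing stronger is true: every encoder that satisfies Formula 8 almost everywhere has a uniform marginal and, by Proposition 4.1, the same limiting loss as $\theta$.

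**Comparison with the Original Proof.** The reduction to a three-variable function (their Proposition 4.2) is not needed here, and neither are the cited convexity of the Bessel normalizer and the extended Mazur–Ulam theorem. We also never establish that inner products are preserved before constructing $R$. A single reflection takes the place of that step and of the extension to an isometry.

The proof also completes two steps that their Appendix A.3 treats briefly. First, monotonicity of the diagonal is not a pointwise property of its integrand. For a unit vector $u$, the value $q_{su}(-u)$ decreases in $s\in(0,\tau)$, and the law of $z$ changes with $s$ as well. Proposition 4.2 accounts for both effects at once. Second, one cannot directly set $x=x'$ in Formula 7, since the diagonal is a null set for continuous data. We pass to the support of the parameters, where continuity of $k$ justifies this step for any measurable encoder.

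## 6. Conclusion

MCInfoNCE identifies the true posteriors because a vMF density and its smoothed version both increase along the mean direction. Comparing independent latents turns this fact into recovery of the aleatoric uncertainty. Comparing mirrored latents turns it into recovery of the directions.

## References

Baernstein II, A. and Taylor, B. A. Spherical rearrangements, subharmonic functions, and \*-functions in $n$-space. *Duke Mathematical Journal*, 43:245–268, 1976.

Bergenstråhle, L., Yeung-Levy, S., and Lundberg, E. Overlap matching: Learning to measure information from grouped observations. arXiv:2612.20361, 2026.

Gupta, S., Kansal, S., Jegelka, S., Isola, P., and Garg, V. Canonicalizing multimodal contrastive representation learning. arXiv:2602.17584, 2026.

Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

Householder, A. S. Unitary triangularization of a nonsymmetric matrix. *Journal of the ACM*, 5:339–342, 1958.

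Johnson, D. D., El Hanchi, A., and Maddison, C. J. Contrastive learning can find an optimal basis for approximately view-invariant functions. In *ICLR*, 2023. arXiv:2210.01883.

Kirchhof, M., Kasneci, E., and Oh, S. J. Probabilistic contrastive learning recovers the correct aleatoric uncertainty of ambiguous inputs. In *ICML*, PMLR 202:17085–17104, 2023. arXiv:2302.02865.

van den Oord, A., Li, Y., and Vinyals, O. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. In *ICML*, 2020.

Zimmermann, R. S., Sharma, Y., Schneider, S., Bethge, M., and Brendel, W. Contrastive learning inverts the data generating process. In *ICML*, 2021.

## A. Proofs

### A.1. Proof of Proposition 4.1

**Proposition 4.1** (Optimal encoders preserve the kernel). *If $\hat\theta$ has a uniform marginal, then $\mathcal L_\infty(\hat\theta)$ exists and is at least $\mathcal L_\infty(\theta)$, with equality if and only if Formula 7 holds.*

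**Proof.** Put $K(x,x'):=k(\theta(x),\theta(x'))$, and define $\hat K$ likewise from $\hat\theta$. Both take values in $[e^{-2\tau},e^{2\tau}]$. Since the marginals are uniform, both have $P\otimes P$-integral $\iint p_{\tau z}(w)\,\sigma(dw)\,\sigma(dz)=1$. The joint law of $(z,x,z^+,x^+)$ is

$$
p_{\tau z}(z^+)\cdot\sigma(dz)P(dx\mid z)\cdot\sigma(dz^+)P(dx^+\mid z^+).
$$

Applying Formula 2 twice and integrating out the latents shows that $(x,x^+)$ has density $K$ with respect to $P\otimes P$.

The $w_m^-$ are i.i.d. uniform and independent of $w$. By the strong law of large numbers, applied given $w$, the denominator of $F_M$ tends to $Z(\tau)$. Hence $F_M\to p_{\tau w}(w^+)$ almost surely. In Formula 3 we may condition on the entire sequence of observations without changing the value. Since $\frac12e^{-2\tau}\le F_M\le e^{2\tau}$, bounded convergence applies to the inner and then the outer expectation, and gives $\mathcal L_\infty(\hat\theta)=-\mathbb E\log\hat K(x,x^+)$. The same holds for $\theta$ and $K$. As $K$ and $\hat K$ have equal integrals,

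$$
\mathcal L_\infty(\hat\theta)-\mathcal L_\infty(\theta)=\int K\left(\frac{\hat K}{K}-1-\log\frac{\hat K}{K}\right)d(P\otimes P).
$$

The integrand is nonnegative and vanishes exactly where $\hat K=K$. $\square$

### A.2. Proof of Proposition 4.2

**Proposition 4.2** (The kernel detects lengths). *If $\|a\|<\|b\|$, then $k(a,a)<k(b,b)$.*

**Proof.** By orthogonal invariance, we may take $a=su$ and $b=tu$ with $\|u\|=1$ and $0\le s<t$. Put $\psi:=q_a+q_b$ and $\rho:=p_b/p_a\propto e^{(t-s)u^\top z}$. Let $z,z'$ be independent with density $p_a$, so that $\mathbb E\rho(z)=1$. By symmetry of $k$ and Formula 5,

$$
k(b,b)-k(a,a)=\int\psi\,(p_b-p_a)\,d\sigma=\tfrac12\,\mathbb E\Big[\big(\psi(z)-\psi(z')\big)\big(\rho(z)-\rho(z')\big)\Big].
$$

Both factors have the sign of $u^\top(z-z')$, the first by Formula 6. This quantity is nonzero with positive probability, so the expectation is positive. $\square$

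### A.3. Proof of Proposition 4.3

**Proposition 4.3** (The kernel detects mirrors). *Let $H=I-2nn^\top$ with $\|n\|=1$. Then $k(a,b)-k(a,Hb)$ has the sign of $(n^\top a)(n^\top b)$.*

**Proof.** The involution $H$ preserves $\sigma$, and $p_{Hb}(z)=p_b(Hz)$. Expanding the product below and using Formula 5 therefore gives

$$
k(a,b)-k(a,Hb)=\tfrac12\int\big(q_a(z)-q_a(Hz)\big)\big(p_b(z)-p_b(Hz)\big)\,\sigma(dz).
$$

Since $z-Hz=2(n^\top z)n$, Formula 6 shows that the integrand has the sign of $(n^\top a)(n^\top b)(n^\top z)^2$. The claim follows because $n^\top z\neq0$ almost everywhere. $\square$

### A.4. Proof of Theorem 4.4

**Theorem 4.4** (Minimizers have the true posteriors). *If $\hat\theta$ has a uniform marginal and $\mathcal L_\infty(\hat\theta)\le\mathcal L_\infty(\theta)$, then Formula 8 holds for one orthogonal $R$, almost everywhere and at every point of the support of $P$ where $\theta$ and $\hat\theta$ are continuous.*

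**Proof.** Let $\nu$ be the law of $(\theta(x),\hat\theta(x))$ on $\mathbb R^{2D}$ and let $\Gamma$ be its support, so that $\nu(\Gamma)=1$. By Proposition 4.1, the continuous function $k(\hat a,\hat b)-k(a,b)$ vanishes $\nu\otimes\nu$-almost everywhere. It thus vanishes on the support of $\nu\otimes\nu$:

$$
k(\hat a,\hat b)=k(a,b)\qquad\text{for all }(a,\hat a),(b,\hat b)\in\Gamma. \tag{9}
$$

Taking the two pairs equal, Proposition 4.2 gives $\|\hat a\|=\|a\|$ on $\Gamma$.

For orthogonal $R$, let $V_R:=\operatorname{span}\{\hat a:(a,\hat a)\in\Gamma,\ \hat a=Ra\}$. Choose $R$ with $\dim V_R$ maximal, and suppose that $\hat b\ne Rb$ for some $(b,\hat b)\in\Gamma$. The vectors $\hat b$ and $Rb$ have equal length, so the reflection $H$ with unit normal $n\propto\hat b-Rb$ exchanges them. In particular, $n^\top\hat b\ne0$. For every $(a,\hat a)\in\Gamma$ with $\hat a=Ra$, Formula 9 gives

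$$
k(\hat a,\hat b)=k(a,b)=k(Ra,Rb)=k(\hat a,H\hat b).
$$

Proposition 4.3 then forces $n^\top\hat a=0$, and so $HRa=H\hat a=\hat a$. Also $HRb=\hat b$. Hence $V_{HR}$ contains both $V_R\subseteq n^\perp$ and $\hat b\notin n^\perp$, which contradicts maximality.

Thus $\hat b=Rb$ throughout $\Gamma$, and $\hat\theta(x)=R\theta(x)$ almost surely. If this equality failed at a point of the support of $P$ where both maps are continuous, it would fail on a neighborhood of positive probability, so it holds at those points too. Taking norms gives $\hat\kappa(x)=\kappa(x)$, and dividing by this positive number gives $\hat\mu(x)=R\mu(x)$. $\square$
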